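# A Threshold Approach for Unconstrained Binary Optimization under Uncorrelated Ellipsoidal Uncertainty

Claude

*Autonomous unpublished manuscript*

**Abstract.** Baumann, Buchheim, and Ilyina showed that a sorting algorithm minimizes $\sqrt{a^\top x}-b^\top x$ over $\{0,1\}^n$, for positive $a$ and arbitrary $b$, with $O(n\log n)$ real-number operations. We give a shorter proof for the same algorithm. Squaring one inequality shows that some optimal solution is a threshold set of the sorting keys, which justifies the preprocessing and the sorting rule at once. The proof uses no auxiliary lemma and no concavity estimate. We also give a direct proof of their strong *NP*-hardness result for general ellipsoids, and a counterexample to their separate statement on restricting the Lagrangean multipliers.

## 1 Introduction

When the costs in a combinatorial optimization problem are only known to lie in a set $\mathcal U$, a cautious planner judges each solution by its largest possible cost. For a feasible set $X\subseteq\{0,1\}^n$, this leads to

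$$\min_{x\in X}\ \max_{c\in\mathcal U}\ c^\top x\,. \tag{R}$$

Baumann, Buchheim, and Ilyina [4] bound (R) by Lagrangean decomposition. For each multiplier vector $\lambda$, they solve a linear problem over $X$ and a nonlinear problem over the whole cube. If $\mathcal U$ is an axis-parallel ellipsoid with center $c_0$ and squared semi-axes $a_1,\dots,a_n>0$, the nonlinear problem is

$$\min_{x\in\{0,1\}^n}\ f(x),\qquad f(x):=\sqrt{a^\top x}-b^\top x\,, \tag{1}$$

where $b:=\lambda-c_0$ may have entries of either sign. Their main algorithmic result [4, Theorem 3] is that a particular sorting procedure, Algorithm 1 below, solves (1) in time $O(n\log n)$.

**Sorting by Roots** The proof in [4] has three stages. First, each variable receives a contribution function $z\mapsto\sqrt{z+a_i}-\sqrt z-b_i$. This function is strictly decreasing, and its root serves as the sorting key. Second, a lemma with two cases removes the variables without a positive root. Third, an optimal solution with two consecutive variables in the wrong order is compared with two modified solutions, and strict concavity gives a contradiction. Ilyina [7] likewise bases the algorithm on diminishing returns and extends it to $p$-norm uncertainty. For the role of submodularity in this problem, see Atamtürk and Narayanan [3].

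**Sorting by Ratios** An earlier $O(n\log n)$ algorithm of Shen et al. [8] orders the variables with $b_i>0$ by $a_i/b_i$. Atamtürk and Jeon [2, Proposition 4] prove a mixed-integer extension of this rule, again using two modified solutions and strict concavity. The ratio rule also follows quickly by replacing the square root with its tangent at an optimal solution, a technique found in Bertsimas and Sim [5] and Atamtürk et al. [1]. These arguments concern a different list of candidates and do not by themselves establish the correctness of Algorithm 1. For $a=(5,2)$ and $b=(2,1)$, for example, the two rules produce opposite orders.

**Our Contribution** We replace the three stages of the proof in [4] by one chain of equivalences. The algorithm, the formula for its keys, and the idea of testing optimality by changing a single variable are all due to [4]. The simplification has two sources. We use a signed square root of the key, so that the preprocessing rules become part of the sorting rule. We then compare every key with one number, the risk $\sqrt{a^\top x}$ of an optimal solution, so that pairs of variables never have to be considered.

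Section 2 contains this proof, followed by a short hardness proof for the correlated case. Section 3 treats fixed variables, the ratio rule, and the choice of multipliers. The proof of the main theorem depends on none of these additions.

## 2 A Threshold Approach

Throughout, arithmetic operations, comparisons, and square roots of real numbers have unit cost, as in the running time analysis of [4].

### 2.1 Uncorrelated Case

In our notation, the algorithm of [4] reads as follows.

> **Algorithm 1**
>
> **Input:** $a,b\in\mathbb R^n$ with $a_i>0$ for all $i$
>
> 1. Set $x_i=0$ if $b_i\le0$, and set $x_i=1$ if $b_i\ge\sqrt{a_i}$. Call the other $k$ variables *free*.
> 2. Sort the free variables by nondecreasing $r_i=\big(\frac{a_i-b_i^2}{2b_i}\big)^2$, breaking ties arbitrarily.
> 3. Start with all free variables at $0$ and raise them to $1$ one by one in this order, updating $a^\top x$ and $b^\top x$. Among the $k+1$ vectors obtained, return the first with the smallest value of $f$.

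Define the *signed key* of variable $i$ by

$$\rho_i:=\frac{a_i-b_i^2}{2b_i}\quad\text{if } b_i>0,\qquad\qquad \rho_i:=\infty\quad\text{if } b_i\le0\,.$$

Step 1 assigns $0$ when $\rho_i=\infty$ and $1$ when $\rho_i\le0$. The remaining keys are positive and $r_i=\rho_i^2$, so Step 2 sorts by $\rho_i$. Hence, for every real $s\ge0$, the incidence vector of the *threshold set* $\{i\mid\rho_i\le s\}$ is examined in Step 3.

**Theorem 1 ([4, Theorem 3]).** *For every positive $a\in\mathbb R^n$ and every $b\in\mathbb R^n$, Algorithm 1 returns a minimizer of (1) after $O(n\log n)$ operations.*

*Proof.* Let $x$ be a minimizer with as many ones as possible, and put

$$s:=\sqrt{a^\top x}\,,\qquad u_i:=\sqrt{a^\top x-a_ix_i}\,.$$

For every $i$ we have

$$x_i=1\quad\Longleftrightarrow\quad\sqrt{u_i^2+a_i}\le u_i+b_i\quad\Longleftrightarrow\quad\rho_i\le u_i\,. \tag{2}$$

The middle inequality says that the value $1$ is at least as good as $0$ for variable $i$ when all other variables are kept. The first equivalence therefore holds by the choice of $x$. The second follows by squaring if $b_i>0$, and both of its sides are false if $b_i\le0$.

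Thus $x_i=1$ gives $\rho_i\le u_i\le s$, while $x_i=0$ gives $\rho_i>u_i=s$. So $x$ is the incidence vector of $\{i\mid\rho_i\le s\}$, which Step 3 examines. Step 2 takes $O(n\log n)$ operations and the other steps take $O(n)$. □

### 2.2 Correlated Case

For a general ellipsoid, described by a symmetric positive definite matrix $A$, Problem (1) is replaced by

$$\min_{x\text{ binary}}\ \sqrt{x^\top Ax}-b^\top x\,. \tag{3}$$

The hardness proof in [4] starts from binary quadratic programming and obtains positive definiteness from a diagonal shift and a Schur complement. We keep its device of an extra variable that is forced to one, but write down a sum of squares directly. We use the fact that finding a maximum cut in an unweighted graph is *NP*-hard [6].

**Theorem 2 ([4, Theorem 4]).** *With a general positive definite matrix $A$ as part of the input, solving (3) is* NP*-hard in the strong sense.*

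*Proof.* Given a graph on $\{1,\dots,n\}$ with edge set $E$ and $m=|E|$, define $A$ and $b$ on the variables $x_0,\dots,x_n$ by

$$x^\top Ax=\sum_{ij\in E}(x_i+x_j-x_0)^2+\sum_{i=0}^n(2x_i-x_0)^2,\qquad b^\top x=(m+n+2)\,x_0\,.$$

All data are integers of absolute value $O(m+n)$. The second sum vanishes only at $x=0$, so $A$ is positive definite. For binary $x$ with $x_0=0$, the objective is nonnegative. For $x_0=1$, it equals

$$\sqrt{m+n+1-\gamma}-(m+n+2)<0\,,$$

where $\gamma$ counts the edges $ij$ with $x_i\neq x_j$. Hence every minimizer has $x_0=1$ and describes a maximum cut. □

## 3 Applications

### 3.1 Fixed Variables

In a branch and bound-algorithm, substituting the fixed variables into (1) adds an irrelevant constant to $f$ and a constant $\alpha\ge0$ under the square root. Steps 1 and 2 can be applied unchanged to the remaining variables, with Step 3 evaluating the new objective. The proof of Theorem 1 carries over word for word with

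$$s=\sqrt{\alpha+a^\top x}\,,\qquad u_i=\sqrt{\alpha+a^\top x-a_ix_i}\,.$$

### 3.2 The Ratio Rule

The same threshold also explains the sorting rule of Shen et al. [8].

**Corollary 1.** *Theorem 1 remains true if Step 2 sorts the free variables by nondecreasing $a_i/b_i$.*

*Proof.* Take $x$, $s$, and $u_i$ from the proof of Theorem 1, and let variable $i$ be free, so that $b_i>0$. If $x_i=1$, then (2) gives $s-u_i\le b_i$, and hence $a_i=(s-u_i)(s+u_i)\le2sb_i$. If $x_i=0$, then $a_i/b_i=2\rho_i+b_i>2s$. The free variables with $x_i=1$ are therefore exactly those with $a_i/b_i\le2s$, and Step 3 again examines $x$. □

### 3.3 Lagrangean Bounds

With $h(x):=\max_{c\in\mathcal U}c^\top x$, the lower bound on (R) used in [4] is

$$LD(\lambda)=\min_{x\in\{0,1\}^n}\big(h(x)-\lambda^\top x\big)+\min_{y\in X}\lambda^\top y\,.$$

For an axis-parallel ellipsoid, Algorithm 1 evaluates the first minimum for every $\lambda\in\mathbb R^n$.

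A separate statement, [4, Theorem 2], asserts for compact $\mathcal U$ that restricting $\lambda$ to $\operatorname{cone}(\mathcal U)$ does not change the maximum of $LD$. Its hypothesis is Slater's condition for the system

$$(z,x)\in\operatorname{conv}(F),\qquad y\in\operatorname{conv}(X),\qquad x-y\in\operatorname{cone}(\mathcal U)^*,$$

where $F=\{(z,x)\mid x\in\{0,1\}^n,\ z\ge h(x)\}$ and the star denotes the dual cone. This statement fails in that generality. Take

$$\mathcal U=\{(2,-1,1),\,(-2,1,1)\},\qquad X=\{y\in\{0,1\}^3\mid y_1+y_2=1\}\,,$$

so that $h(x)=|2x_1-x_2|+x_3$. A Slater point is given by $z=4$, $x=(\frac12,\frac12,\frac12)$, and $y=(\frac12,\frac12,\frac14)$.

Every $\lambda\in\operatorname{cone}(\mathcal U)$ has $(\lambda_1,\lambda_2)=(2t,-t)$ for some $t\in\mathbb R$. Choosing $x=0$ and $y_3=0$ shows that $LD(\lambda)\le\min\{2t,-t\}\le0$. On the other hand, $h(x)\ge(x_1+x_2)/2$ for all binary $x$, with equality at $x=0$, so $LD(\frac12,\frac12,0)=\frac12$. The restriction thus still gives a valid lower bound, but possibly a weaker one. The correctness of Algorithm 1 is not affected.

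## 4 Conclusion

The sorting algorithm of Baumann, Buchheim, and Ilyina is correct because some minimizer of (1) selects exactly those variables whose signed key is at most its risk $\sqrt{a^\top x}$. This follows from the equivalences (2), which cover preprocessed and free variables together and remain valid when variables are fixed by branching.
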